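\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=26mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\bD}{\mathbf D}
\newcommand{\fS}{\mathfrak S}
\newcommand{\fm}{\mathfrak m}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\refce}{\par\smallskip\noindent\hangindent\parindent}

\title{Mean-Field Laws for Arbitrary Excited On-Line Learners with Restricted Gaussian Training Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

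\begin{document}
\maketitle

\begin{abstract}
\noindent
A network with finitely many hidden units and random initial weights is trained for finitely many epochs on $p=\alpha N$ Gaussian examples, sampled with replacement. At each step the learner reads the exact local fields of one example and adds bounded multiples of that example to its weights. It may compute these multiples from everything it has seen, with unlimited memory, precision and computing time. We require it to be \emph{excited}: its updates on new examples must keep non-degenerate second moments. We prove that for $N\to\infty$ the learning curve of every such learner is close to a solution of the dynamical mean-field equations for some \emph{local} rule, one which treats each example separately. For excited local rules these equations are well posed and exact, uniformly over all measurable rules with given bounds. For a single teacher vector it follows that no such learner passes the first stable fixed point of Bayes-optimal approximate message passing.
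\end{abstract}

{\small\tableofcontents}

\section{Introduction}

The macroscopic theory of on-line learning was first built for training sets so large that no example is used twice [e.g.\ Biehl and Schwarze (1995), Saad and Solla (1995)]. Coolen and Saad (1998) asked for its counterpart when $p=\alpha N$ examples in $N$ dimensions are recycled. They wanted a single theory for all rules, and their update function is bounded but need not be continuous. Their closure of the equations is an approximation. Heimel and Coolen (2001) then derived, by a formal path integral calculation, an effective process for one example. This is now called dynamical mean-field theory.

Equations of this kind have been proved for gradient flow (Celentano et al, 2021), for batches of size proportional to $N$ (Gerbelot et al, 2024), and for a diffusion approximation of stochastic gradient descent (Nishiyama and Imaizumi, 2026). The closest result to ours is that of Fan and Wang (2026), who treat genuine on-line learning. Their theorem needs three properties of the rule:
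\begin{itemize}
\item \emph{It is smooth.} The update has bounded first and second derivatives.
\item \emph{It is local.} The update is a prescribed function of the data of the example being presented.
\item \emph{It is fixed.} It does not acquire finer structure as $N$ grows.
\end{itemize}
These properties allow one to replace the process by finitely many rounds of simultaneous updates, and to bound the error by Gronwall's inequality. Without smoothness that replacement is the main difficulty. For the related sequential dynamics of spin glasses, Dandi et al (2025) solve the block version and conjecture that it agrees with the true one.

This leaves open whether mean-field theory describes on-line learning as such, or only its well-behaved instances. There are reasons for doubt. On large networks with precise arithmetic, stochastic gradient descent can emulate any efficient learning algorithm (Abbe and Sandon, 2020; Abbe et al, 2021). Exact arithmetic also lets lattice reduction solve noiseless problems on which message passing fails (Song et al, 2021). An on-line learner asks of order $N$ adaptive questions about its training set. It might react to the millionth digit of an answer, or combine the answers for different examples in a computation of any length.

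In this paper we show that, for Gaussian inputs, finitely many hidden units, bounded updates and finitely many epochs, none of this produces new macroscopic behaviour as long as the learner stays excited. Excitation means that new examples make a positive contribution to the diffusion constant $L$ of Coolen and Saad. All three conditions above can then be dropped. For local rules the mean-field equations hold uniformly over all measurable rules, which may depend on $N$ and on the whole past of the example. For a general learner they are complete: whatever learning curve it produces is, asymptotically, also produced by a local rule. A limitation derived from the equations therefore binds every excited learner, regardless of its computing power.

We never compare two trajectories of the learner. Instead we use the examples which are presented only once to deform the training set, in such a way that nearly all the answers shift by prescribed amounts. This bounds the law of the exact answers by that of noisy answers, up to a factor $e^{\epsilon N}$ with $\epsilon$ small. A second comparison makes the examples independent, and an entropy argument extracts a local rule. Several ingredients have known ancestors. The deformation is in the spirit of Malliavin calculus and of regularization by noise (Veretennikov, 1981). Comparison with a decoupled law on the exponential scale goes back to Ben Arous and Guionnet (1995), and Gaussian conditioning to Bolthausen (2014) and Bayati and Montanari (2011). The entropy argument adapts Csisz\'ar (1984). For particle systems without quenched couplings, Lacker (2017) relates centralized control to the control of one particle.

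Section 2 defines the model and states the results. Section 3 shows that the effective equations are stable for every rule. Section 4 contains the reduction to independent examples, and readers who want only the consequences can pass over it. Section 5 tests the theory, shows that excitation cannot simply be omitted, and derives a bound on the generalization ability of all excited learners.

\section{Microscopic and Macroscopic Laws}

\subsection{Definitions}

There are $p=\lfloor\alpha N\rfloor$ independent examples. Example $\mu$ has an input $(y^\mu,\xi^\mu)\in\R^{K'}\times\R^N$ and a label $\ell^\mu$ in a fixed Euclidean space. The pair $(y^\mu,\ell^\mu)$ has a fixed law with finite second moments, and $\xi^\mu\sim N(0,I_N)$ is independent of it. For isotropic Gaussian inputs and a teacher with $K'$ hidden units, $y^\mu$ is the component of the input in the teacher's subspace. The label may be noisy, and it may contain $y^\mu$. We write $Y$ and $X$ for the matrices with rows $y^\mu$ and $\xi^\mu$.

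The student has $K$ weight vectors, the columns of $J=\binom{R}{w}$, where $R\in\R^{K'\times K}$ and $w\in\R^{N\times K}$. Its field on an example is $x=R^\top y+w^\top\xi\in\R^K$. The rows of $w(0)$ are independent $N(0,D_0/N)$ vectors with $D_0\succ0$, and $R(0)\to R_0$ in probability. Both are independent of each other and of the data.

Each example is presented at the points of its own Poisson process of rate one on $[0,T]$, so time is counted in epochs. At the $k$-th presentation the learner is told the time $t_k$, the index $\mu_k$ and the current field $x_k$ of that example, which we call the \emph{answer}. It chooses an \emph{output} $g_k\in[-b,b]^K$, and
\begin{equation}
J(t_k)=J(t_k-)+\frac1N\binom{y^{\mu_k}}{\xi^{\mu_k}}g_k^\top .
\label{eq:micro}
\end{equation}
Thus $w(t)=w(0)+X^\top u(t)/N$, where row $\mu$ of $u(t)\in\R^{p\times K}$ is the sum of the outputs given on example $\mu$ up to time $t$.

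A \emph{learner} chooses $g_k$ as an arbitrary Borel function of all $p$ labels, of an independent random seed, and of $(t_j,\mu_j,x_j)_{j\le k}$. A sequence of learners, one for each $N$, is \emph{excited} if there is $\kappa>0$ such that for every interval $\mathcal I\subset[0,T]$
\begin{equation}
\Prob\Big\{\frac1N\sum_{\substack{t_k\in\mathcal I\\ \text{first presentation of }\mu_k}}g_kg_k^\top\succeq\kappa|\mathcal I|\,I\Big\}\longrightarrow1 .
\label{eq:excited}
\end{equation}
Any learner becomes excited if independent random signs of a small fixed size are added to its outputs.

A \emph{local rule} $\pi$ is a learner which, at the $j$-th presentation of an example, draws the output from a Borel kernel
\[
\pi_j(dg_j\mid \ell,t_1,x_1,g_1,\dots,t_j,x_j).
\]
Here all arguments belong to that example alone. The rule is \emph{$\kappa$-excited} if $\E g_1g_1^\top\succeq\kappa I$ for every $t_1$, when $x_1\sim N(0,I)$ is independent of $\ell$. Every bounded Borel rule $g=\eta\,\mathcal G[x,y]$ of Coolen and Saad which does not vanish almost everywhere is of this kind.

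The \emph{learning curve} is $\cL_N=(R(t),Q(t),P_t)_{t\le T}$, where $Q=J^\top J$ and $P_t$ is the empirical law of $(x,y,\ell)$ over the training set. We put
\[
\dist(\cL,\cL')=\sup_{t\le T}\big(|R-R'|+|Q-Q'|+d_{\rm BL}(P_t,P'_t)\big),
\]
with $d_{\rm BL}$ the bounded Lipschitz metric. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm. Constants $c,C>0$ may change from line to line. They depend only on the fixed data above, and not on the learner.

\subsection{The Effective Process}

An \emph{environment} $\theta=(R,D,\Gamma)$ consists of a function $R(t)$, the covariance $D(t,s)$ of a centred Gaussian process $z(t)\in\R^K$, and a matrix kernel $\Gamma(t,s)$ which vanishes for $t\le s$. Take $z$, a pair $(y,\ell)$ and Poisson times $t_1<t_2<\cdots$, all independent. Set
\begin{equation}
x(t)=R(t)^\top y+z(t)+\sum_{t_j<t}\Gamma(t,t_j)g_j,\qquad U(t)=\sum_{t_j\le t}g_j ,
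\label{eq:effective}
\end{equation}
where $g_j$ is drawn from the rule $\pi$ with $x_j=x(t_j)$. Averages over this process are written $\bra\cdot\ket$. In $\bra\cdot\ket^t$ an extra presentation is inserted at time $t$, and its output is called $g_t$. In $\bra\cdot\ket^{t,s}$ two are inserted.

Let $\lambda=\delta_0+dt$ on $[0,T]$ and $\cH=L^2(\lambda;\R^K)$. In integrals such as $\int\psi\cdot dz$, the initial value $z(0)$ counts as an increment at time $0$. Our order parameters are $\Omega=(\rho,L,H,M)$. They are to satisfy
\begin{gather}
\rho(t)=\alpha\bra y\,g_t^\top\ket^t,\qquad L(t)=\alpha\bra g_tg_t^\top\ket^t,\qquad H(t,s)=\alpha\bra g_tg_s^\top\ket^{t,s},
\label{eq:moments}\\
\int_{[0,t]}M(t,s)\,dz(s)=\text{projection of $\alpha g_t$ on the closed linear span of $z$},
\label{eq:M}
\end{gather}
where the projection is orthogonal with respect to $\bra\cdot\ket^t$. Equation (\ref{eq:M}) defines the response without differentiating the rule.

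Conversely, $\Omega$ determines an environment. Let $\Sigma$ be the operator on $\cH$ which acts as $D_0$ at time $0$ and, on $(0,T]$, as multiplication by $L$ plus the integral operator $H$. Regard $M$ as a Volterra operator on $\cH$ with $M(0,\cdot)=0$, and write $(1-M)^{-1}=1+\Lambda$. The environment $\theta(\Omega)$ is
\begin{equation}
R(t)=R_0+\int_0^t\!\rho,\qquad \Gamma(t,s)=I+\int_s^t\!\Lambda(t',s)\,dt',\qquad \bD=(1+\Lambda)\Sigma(1+\Lambda)^*,
\label{eq:environment}
\end{equation}
where $\bD$ specifies $z$ through ${\rm Var}\int\psi\cdot dz=(\psi,\bD\psi)$. For $K=1$ and a memoryless rule, (\ref{eq:effective})--(\ref{eq:environment}) are a rewriting of the equations of Heimel and Coolen (2001) without weight decay.

Let $\fS_C$ be the set of $\Omega$ whose four components are bounded by $C$ and for which $\Sigma$ is self-adjoint with $\Sigma\succeq1/C$. We identify functions which agree almost everywhere. We call $\Omega$ \emph{admissible} if it lies in some $\fS_C$. Then $\Lambda$ is a bounded kernel, and $\bD$ is bounded and boundedly invertible. Let $\Phi_\pi\Omega$ be the result of evaluating (\ref{eq:moments},\ref{eq:M}) in $\theta(\Omega)$. The \emph{mean-field equations} read $\Phi_\pi\Omega=\Omega$. Finally, the curve $\cL(\Omega,\pi)$ consists of $R(t)$, of $Q(t)=R(t)^\top R(t)+D(t,t)$, and of the law of $(x(t),y,\ell)$.

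\subsection{Statement of Results}

\begin{theorem}[Local rules]\label{thm:local}
Let $\kappa>0$. For every $\kappa$-excited local rule $\pi$ the mean-field equations have exactly one admissible solution. Let $\cL^\pi$ be its curve. For every $\delta>0$,
\[
\lim_{N\to\infty}\ \sup_{\pi\ \kappa\text{-excited}}\ \Prob_\pi\big\{\dist(\cL_N,\cL^\pi)>\delta\big\}=0 .
\]
\end{theorem}

\begin{theorem}[Arbitrary learners]\label{thm:general}
For every excited sequence of learners there is $\kappa'>0$ such that
\[
\inf_{\pi\ \kappa'\text{-excited}}\dist(\cL_N,\cL^\pi)\longrightarrow0\qquad\text{in probability.}
\]
\end{theorem}

The local rules in Theorem \ref{thm:general} use the same network, labels, output bound and number of epochs as the learner. The nearest rule may be random. This is unavoidable, since a learner can toss a coin to choose between two rules.

\section{Stability of the Effective Equations}

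\subsection{Comparison at Fixed Presentation Times}

Fix times $0<t_1<\dots<t_k$. Put $\lambda_1=1+t_1$ and $\lambda_j=t_j-t_{j-1}$ for $j>1$. These are the $\lambda$-measures of $\mathcal I_1=[0,t_1]$ and $\mathcal I_j=(t_{j-1},t_j]$. For a function $f$ define
\[
\nabla_jf=\lambda_j^{-1/2}\,[f(t_j)-f(t_{j-1})],\qquad f(t_0):=0 .
\]
Let $\zeta=(\nabla_jz)_{j\le k}$, and let $S$ be its covariance matrix. In $\theta(\Omega)$ this matrix is a compression of $\bD$, so its spectrum lies in an interval $[c,C]$ which does not depend on the times.

Given the times, the outputs depend on $z$ only through $\zeta$. Gaussian regression therefore turns (\ref{eq:M}) into
\begin{equation}
M(t,s)=\alpha\Big\bra g_t\sum_{j\le k}(S^{-1}\zeta)_j^\top\,\lambda_j^{-1/2}\,1_{\mathcal I_j}(s)\Big\ket^t ,
\label{eq:Mexplicit}
\end{equation}
where $t_1<\dots<t_k=t$ are the presentations up to $t$. For each fixed $n$,
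\begin{equation}
\sup_t\Big\bra k^n\sum_j\lambda_j^{-1/2}\Big\ket^t<\infty ,
\label{eq:gaps}
\end{equation}
because $|s-s'|^{-1/2}$ is integrable. In particular (\ref{eq:Mexplicit}) is bounded.

\begin{lemma}\label{lem:compare}
Run one rule at the times $t_1,\dots,t_k$ in two environments, for which $S$ and $S'$ have spectra in $[c,C]$. Let
\[
d=\|S-S'\|+\sum_j|\nabla_j(R-R')|+\sum_{i<j}|\nabla_j(\Gamma-\Gamma')(\cdot,t_i)| .
\]
The two laws of $(y,\ell,(x_j,g_j)_{j\le k})$ are within Hellinger distance $Ck\min(1,d)$. The two averages of each of $yg_k^\top$, $g_kg_i^\top$ and $g_k(S^{-1}\zeta)^\top$ differ by at most $Ck^2\min(1,d)$.
\end{lemma}

\begin{proof}
We may assume $d\le1$. First change $S$ alone. The same random map is then applied to $N(0,S)$ and to $N(0,S')$, so the Hellinger distance is at most $C\sqrt k\,\|S-S'\|$.

Next change $R$ and $\Gamma$. By (\ref{eq:effective}), $\zeta$ and $\zeta'$ are functions of $(y,x,g)$. Their difference $v$ obeys $|v|\le Cd(1+|y|)$, and $v_j$ depends only on $y,g_1,\dots,g_{j-1}$. The kernels $\pi_j$ cancel from the likelihood ratio. In the coordinates given by the Cholesky factor of $S'$, the chain rule shows that the relative entropy is $\frac12\E\,v^\top S'^{-1}v\le Cd^2$. This proves the first claim.

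The averages of a function under two laws differ by at most a constant times their Hellinger distance times the sum of its two $L^2$ norms. Here these norms are at most $C\sqrt k$. For the last average we also use $|S^{-1}\zeta-S'^{-1}\zeta'|\le Cd(1+|y|+|\zeta|)$.
\end{proof}

\subsection{Approximate Solutions Are Close}

For two sets of order parameters write $\delta\rho=\rho-\rho'$, and so on. Define
\[
e(t)=|\delta\rho(t)|+|\delta L(t)|+\|\delta H(t,\cdot)\|_{L^2[0,t]}+\|\delta M(t,\cdot)\|_{L^2(\lambda)},\qquad \|\Omega-\Omega'\|=\|e\|_{L^4[0,T]} .
\]
Each $\fS_C$ is complete in this norm.

\begin{lemma}\label{lem:stable}
Let $\Omega,\Omega'\in\fS_C$, and let $\pi$ be any local rule. With $C'$ independent of $\pi$,
\begin{gather*}
\|\Phi_\pi\Omega-\Phi_\pi\Omega'\|+\dist\big(\cL(\Omega,\pi),\cL(\Omega',\pi)\big)\le C'\|\Omega-\Omega'\|,\\
\|\Omega-\Omega'\|\le C'\big(\|\Phi_\pi\Omega-\Omega\|+\|\Phi_\pi\Omega'-\Omega'\|\big).
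\end{gather*}
\end{lemma}

\begin{proof}
Fix $t$, restrict all operators to $[0,t]$, and put $\bar e=\|e\|_{L^4[0,t]}$. The Hilbert--Schmidt norms of $\delta H$ and $\delta M$ are at most $C\bar e$. By the resolvent identity the same holds for $\delta\Lambda$. Thus $\delta\bD$ equals $(1+\Lambda)\,\delta L\,(1+\Lambda)^*$ up to an operator of norm $C\bar e$.

Let $\psi$ be a unit vector times $\lambda_j^{-1/2}1_{\mathcal I_j}$. Then $\Lambda^*\psi$ is bounded, and H\"older's inequality gives $\int|\delta L|\,|\psi+\Lambda^*\psi|^2\le C\bar e\lambda_j^{-1/4}$. With the Cauchy--Schwarz inequality this bounds every entry of $S-S'$. Moreover $|\nabla_j\delta R|\le C\bar e$, and
\[
|\nabla_j\delta\Gamma(\cdot,s)|\le a(s):=\|\delta\Lambda(\cdot,s)\|_{L^2[0,t]},\qquad \int_0^ta^2\le C\bar e^2 .
\]
Hence $d\le Ck\,[\,\bar e\sum_j\lambda_j^{-1/4}+\sum_{i<k}a(t_i)]$. Averaging over the Poisson times gives
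\[
\bra k^2d\ket^t\le C\bar e,\qquad \bra k^2d\ket^{t,s}\le C\big[\bar e\,(t-s)^{-1/4}+a(s)\big]\quad(s<t).
\]
The second bound has $L^2(ds)$ norm at most $C\bar e$.

Now apply Lemma \ref{lem:compare}. For $M$ use (\ref{eq:Mexplicit}), in which the functions $\lambda_j^{-1/2}1_{\mathcal I_j}$ are orthonormal. We find that the function $e$ belonging to the pair $\Phi_\pi\Omega,\Phi_\pi\Omega'$ is at most $C\bar e$ at time $t$. The same bound holds for $|\delta R(t)|$, for $|\delta D(t,t)|$, and for the total variation distance between the laws of $(x(t),y,\ell)$. This proves the first inequality. If $\eta$ denotes the bracket in the second, we have also shown that
\[
\int_0^te^4\le C\eta^4+C\int_0^tdt'\int_0^{t'}e^4 ,
\]
and Gronwall's inequality completes the proof.
\end{proof}

\section{Reduction to Independent Examples}

Both theorems will follow from Lemma \ref{lem:stable} and the next statement.

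\begin{proposition}
Consider an excited sequence of learners. There are $\kappa',C>0$, depending on the learners only through $\kappa$, with the following property. Let $\cA_N$ be events with $\limsup\Prob(\cA_N)>0$, and let $\delta>0$. For some $N$ there are an outcome in $\cA_N$, a $\kappa'$-excited local rule $\pi$ and an $\Omega\in\fS_C$ such that
\[
\|\Phi_\pi\Omega-\Omega\|\le\delta,\qquad \dist\big(\cL_N,\cL(\Omega,\pi)\big)\le\delta .
\]
Any sequence $\pi_N$ of $\kappa$-excited local rules is excited, with a constant depending only on $\kappa$, and in that case one can take $\pi=\pi_N$.
\end{proposition}

We use a large integer $r$ and the scales
\[
\tau=T/r,\qquad \sigma=r^{-a},\qquad \Delta=Tr^{-8a},\qquad \epsilon=\tau\log r ,
\]
where $a$ is a sufficiently large fixed integer. We let $N\to\infty$ first and $r\to\infty$ afterwards. Constants $c,C$ do not depend on $r$.

\emph{Block} $l$ is the interval $(l\tau,(l+1)\tau]$. \emph{Slot} $i$ is $(s_{i-1},s_i]$, with $s_i=i\Delta$. The left end of the slot containing $t$ is $\lfloor t\rfloor$, and $\lfloor0\rfloor=0$. A \emph{step function} is an element of $\cH$ which is constant on slots. An example is \emph{exceptional} if two of its presentations are within $2\tau$ of each other, and \emph{regular} otherwise. It is \emph{free} if it is presented exactly once. Presentations inherit these names. The set of exceptional examples is $\cE$. The number of presentations of $\mu$ in $\mathcal I$ is $n^\mu(\mathcal I)$, and $n^\mu=n^\mu([0,T])$.

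\subsection{A Priori Estimates}

For $0\le l\le r$ let $W_l$ be the matrix with the following columns: the vectors $\xi^\mu/\sqrt N$ for which $\mu$ is exceptional or is presented in block $l-1$ or $l$, and the $K$ columns of $w(l\tau)$. Let $\hat x_k$ be the field of $\mu_k$ at time $\lfloor t_k\rfloor$.

\begin{lemma}\label{lem:typical}
For excited learners and large $N$, the following hold with probability at least $1-C\tau$.
\begin{enumerate}
\item[(a)] $\|X\|^2+\sum_\mu(|y^\mu|^2+|\ell^\mu|^2+(n^\mu)^4)\le CN$, $|w(0)|\le C$ and $|R(0)-R_0|\le\tau$. Also $\sum_{\cE}(n^\mu)^2\le C\tau N$, and $\sum_\mu n^\mu(\mathcal I)^2\le C\Delta N$ for every slot $\mathcal I$.
\item[(b)] In every slot, the free presentations have $\sum g_kg_k^\top\succeq c\Delta N I$.
\item[(c)] Every step function has $|\int du\,\psi|^2\le CN\|\psi\|^2$ and $c\|\psi\|^2\le|\int dw\,\psi|^2\le C\|\psi\|^2$.
\item[(d)] $\sum_k|x_k|^2\le N/\tau$ and $\sum_k|x_k-\hat x_k|^2\le\sqrt\Delta\,N$.
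\item[(e)] The least singular value of each $W_l$ is at least $c\sqrt\tau$. Without the columns of $w(l\tau)$ it is at least $\frac12$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) and the upper bounds in (c) follow from the law of large numbers and the usual bound on the norm of a Gaussian matrix. For (b), (c) and (d) we condition on the data, the seed and $J(0)$, subject to the bounds in (a) and to $|\xi^\mu|^2\ge3N/4$ for all $\mu$. Only the Poisson processes remain random.

(b) Sum over the first presentations in a given slot with $t_k\le t$. Then
\[
\frac1N\sum g_kg_k^\top\Big[e^{t-t_k}\,1\{n^{\mu_k}((t_k,t])=0\}-1\Big]
\]
is a martingale in $t$ with variance $O(1/N)$. Put $t=T$ and use (\ref{eq:excited}).

(c) Fix $\psi$. Let $v(t)=\int_{[0,t]}dw\,\psi$, $a_k=g_k\cdot\psi(t_k)$ and $h_k=\xi^{\mu_k}\cdot v(t_k-)$. At $t_k$ the quantity $N|v|^2$ jumps by at least
\[
2a_kh_k+\tfrac34a_k^2\ \ge\ \tfrac12a_k^2-\min(4h_k^2,\,C_\psi|h_k|).
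\]
The sum of the last terms, divided by $N$, has a compensator of rate at most $C_1|v|^2$, with $C_1$ independent of $\psi$. Its martingale part has variance $O(1/N)$. Hence, uniformly in $t$ and in probability,
\begin{equation}
e^{C_1t}|v(t)|^2\ge|w(0)\psi(0)|^2+\frac1{2N}\sum_{t_k\le t}a_k^2-o(1).
\label{eq:nocollapse}
\end{equation}
With (\ref{eq:excited}) this is the lower bound for one $\psi$. A finite net and the upper bound extend it to all step functions.

(d) By the compensation formula the two sums have expectations at most $CN\int\E|J(t)|^2dt\le CN$ and $CN\int\E|J(t)-J(\lfloor t\rfloor)|^2dt\le CN\Delta$. Apply Markov's inequality.

(e) Condition now on the presentation times. The $\xi$-columns are at most $C\tau N$ independent Gaussian vectors, which gives the second claim. Since $|w|\le C$, it remains to show that for unit $v\in\R^K$ the vector $w(l\tau)v$ is at distance at least $c\sqrt\tau$ from their span. For $l\le1$ this is the distance of $w(0)v$, which is at least $c$.

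For $l\ge2$ let $\Pi$ project orthogonally to the $\xi$-columns of $W_l$, to $w((l-2)\tau)$, and to the non-free examples of block $l-2$. The free examples of that block have not been presented earlier, so their vectors $\xi^\mu$ are independent of $\Pi$. With high probability the vectors $\Pi\xi^\mu/\sqrt N$ therefore form a matrix with least singular value at least $\frac12$. Summing over these free presentations, we get
\[
|\Pi w(l\tau)v|^2=\Big|\frac1N\sum\Pi\xi^{\mu_k}(g_k\cdot v)\Big|^2\ge\frac1{4N}\sum(g_k\cdot v)^2\ge c\tau .\qedhere
\]
\end{proof}

We will use a simple observation about first presentations. Let $|R|\le C$ and $cI\preceq D\preceq CI$.
\begin{quote}
$(*)$ A positive lower bound on $\E g_1g_1^\top$ for $x_1\sim N(0,I)$ implies one for $x_1\sim N(R^\top y,D)$, and conversely, uniformly in the rule.
\end{quote}
Indeed, $g_1$ is bounded, so large values of $|x_1|+|y|$ can be discarded. On the remaining set the two densities are comparable.

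Inequality (\ref{eq:nocollapse}) did not use excitation. With constant $\psi$ it gives $w(t)^\top w(t)\succeq cI$ on $[0,T]$ with high probability, for every learner. For a local rule, reveal each example when it is first presented. Its answer is then $N(R^\top y,w^\top w)$ given $y$ and the past. By $(*)$ and the martingale law of large numbers, any sequence of $\kappa$-excited local rules satisfies (\ref{eq:excited}), with a constant depending only on $\kappa$.

\subsection{Smoothing the Answers}

Condition on the presentation times, the seed, $R(0)$, all pairs $(y^\mu,\ell^\mu)$ and the exceptional vectors $\xi^\mu$. What remains is a standard Gaussian matrix $Z$. Its rows are the regular $\xi^\mu$ and the $K$ columns of $\sqrt N\,w(0)D_0^{-1/2}$. For a \emph{fixed} output sequence $g$, the regular answers form a polynomial map $\cX^g(Z)\in\R^{n_1}$, with $n_1\le CN$. The corresponding fields $\hat x_k$ form a map $\hat\cX^g(Z)$.

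The exceptional answers are affine in $Z$, and we express them in orthonormal coordinates. Let $\mathsf v$ be the matrix of least norm with $\mathsf v^\top\xi^\mu=y^\mu$ for all $\mu\in\cE$. An exceptional answer equals $(w+\mathsf vR)^\top\xi^{\mu_k}$. It is thus an affine function of $Z+Z_y$, where $Z_y$ has the row $\mathsf vy^\mu$ for each regular $\mu$ and zeros elsewhere. By (a) and (e), $|Z_y|\le C\sqrt N$. The coefficients of this function depend on the earlier presentations and outputs, on $R(0)$ and on the exceptional inputs, but not otherwise on the regular $y^\mu$.

Apply the Gram--Schmidt procedure to the gradients of the exceptional answers, in order of time. This gives orthonormal matrices $B_1,\dots,B_{n_2}$, with $n_2\le C\tau N$, whose rows lie in the span of the exceptional $\xi^\mu$. When a gradient depends linearly on the earlier $B_i$, take any further unit matrix of this kind, orthogonal to them. Put $\beta_i=\bra B_i,Z+Z_y\ket$. We call $(x,\beta)$ the \emph{transcript}, where $x$ lists the regular answers. It determines the exceptional answers and the outputs $g=g(x,\beta)$ causally.

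Suppose that Lemma \ref{lem:typical} holds at $Z$, and move $Z$ by at most $\tau\sqrt N$ while keeping $g$ fixed. Then $w$ and the learning curve move by at most $C\tau$, and (a), (b), (c), (e) persist with other constants. For $Z',Z''$ in this neighbourhood we also have
\begin{equation}
|\cX^g(Z')-\cX^g(Z'')|\le Cr|Z'-Z''|,\qquad |\cX^g(Z')-\hat\cX^g(Z')|\le C\sigma^2\sqrt N .
\label{eq:lipschitz}
\end{equation}
To see this, vary the two factors of $w^\top\xi^{\mu_k}$ in turn. Varying $\xi^{\mu_k}$ contributes at most $C|\delta\xi^{\mu_k}|$. Varying $w$ contributes $\delta w(0)^\top\xi^{\mu_k}$ and a sum $N^{-1}\sum_{j<k}(\xi^{\mu_k}\cdot\delta\xi^{\mu_j})g_j$ over regular $j$. We bound the triangular matrix in this sum by the Frobenius norm of the full matrix. A regular example occurs at most $r$ times, and the first inequality follows. For $\cX^g-\hat\cX^g$ the same computation is confined to single slots, in which $w$ moves by at most $C\sqrt\Delta$ and regular examples occur at most once. The squared change is then at most $Cr\Delta|\delta Z|^2\le C\Delta N$, and (d) gives the second inequality.

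Let $\cA$ be an event on which Lemma \ref{lem:typical} holds, and let $\cA_{x,\beta}$ be the set of $Z\in\cA$ with transcript $(x,\beta)$. Let $\cA^+_{x,\beta}$ consist of all $Z'$ within distance $\tau\sqrt N$ of $\cA_{x,\beta}$ such that $|x-\cX^g(Z')|\le C\sigma\sqrt N$. These sets are jointly analytic, and hence measurable after completion. We write $\varphi_s$ for the density of $N(0,s^2I)$ in any dimension.

\begin{lemma}\label{lem:smooth}
With $g=g(x,\beta)$, the conditional probability of $\cA$ is at most
\[
e^{-N}+e^{C\epsilon N}\int\!dx\,d\beta\ \varphi_{1/\tau}(\beta)\ \E_Z\Big[1_{\cA^+_{x,\beta}}(Z)\ \varphi_\sigma\big(x-\cX^g(Z)\big)\Big].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a deformation which shifts the answers.} Fix $g$ and a vector $h=(h_k)\in\R^{n_1}$. Put $h_k=0$ for exceptional $k$. By (e) we can define $a_l\in\R^{N\times K}$ as the solution of least norm of
\begin{gather*}
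a_l^\top\xi^\mu=0\quad(\mu\in\cE),\qquad a_l^\top\xi^{\mu_k}=h_k\quad(t_k\text{ in block }l-1\text{ or }l),\\
a_l^\top w(l\tau)=\frac1N\sum_{t_k\le l\tau}h_kg_k^\top .
\end{gather*}
The conditions do not conflict, since no regular example occurs twice in two adjacent blocks.

The difference $d_l=a_{l+1}-a_l$ is orthogonal to every example presented in block $l$. By (\ref{eq:micro}),
\[
a_l^\top w((l+1)\tau)=\frac1N\sum_{t_k\le(l+1)\tau}h_kg_k^\top=a_{l+1}^\top w((l+1)\tau).
\]
Hence $d_l^\top w(t)=0$ for all $t\in[l\tau,(l+1)\tau]$. Let $\mathcal F_l$ be the set of free presentations in block $l$. Define a vector field $V(Z)$ by
\[
\delta w(0)=a_0,\qquad \delta\xi^{\mu_k}=N\,d_l\Big(\sum_{j\in\mathcal F_l}g_jg_j^\top\Big)^{-1}g_k\quad(k\in\mathcal F_l),
\]
with all other rows unchanged. Then $\delta w(l\tau)=a_l$, and inside block $l$ the variation $\delta w(t)$ equals $a_l$ plus $d_l$ times a $K\times K$ matrix. For a presentation $k$ in that block it follows that
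\[
\delta w(t_k-)^\top\xi^{\mu_k}=h_k,\qquad w(t_k-)^\top\delta\xi^{\mu_k}=0 .
\]
The rows of $V$ are orthogonal to the exceptional examples. Thus the flow of $V$ moves $\cX^g$ with constant velocity $h$ and leaves $\beta$ unchanged. In particular, at fixed $g$ the map $Z\mapsto(\cX^g,\beta)$ is a submersion at the points of $\cA$.

\emph{Step 2: the cost of the deformation.} We have $a_l=W_l(W_l^\top W_l)^{-1}\mathsf h_l$, where $\mathsf h_l$ does not depend on $Z$ and $|\mathsf h_l|\le C|h|/\sqrt N$. The matrix $W_l$ is $C/\sqrt N$-Lipschitz in $Z$. By (b) and (e), within distance $\tau\sqrt N$ of $\cA_{x,\beta}$,
\[
|V|\le r^{C_2}|h|,\qquad \|\partial V/\partial Z\|\le r^{C_2}|h|/\sqrt N ,
\]
for large $r$ and an absolute constant $C_2$.

The field $V$ takes its values in $\mathcal U\otimes\R^N$, where $\mathcal U$ depends only on $g$ and has dimension at most $(r+1)K$. The projection of $Z$ on this space has norm at most $C\sqrt{rN}$, because $\|Z\|\le C\sqrt N$. Consequently
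\[
|{\rm div}\,V-\bra Z,V\ket|\le Cr^{C_2+1}|h|\sqrt N .
\]
Take $|h|\le\sigma\sqrt{2n_1}$ and choose $a$ large. In unit time the flow then moves $Z$ by at most $\frac12\tau\sqrt N$, and distorts the Gaussian measure by a factor of at most $e^{\tau N}$.

\emph{Step 3: the law of the transcript.} For fixed $g$ consider the level set of $(\cX^g,\beta)$ at the value $(x,\beta)$, restricted to the points where this map is a submersion. Let $\fm^g_{x,\beta}$ be its surface measure, multiplied by $\varphi_1(Z)$ and divided by the Jacobian of the map. Then
\begin{equation}
\Prob(\cA)=\int\!dx\,d\beta\ \fm^{g(x,\beta)}_{x,\beta}(\cA_{x,\beta}).
\label{eq:coarea}
\end{equation}
To prove this, expose the transcript in order of time. Once the earlier entries have been fixed, the next entry is a fixed polynomial in $Z$. On the submersive part of the current level set, the coarea formula decomposes the measure into those of the next level sets, wherever the new differential is independent of the earlier ones. This is valid for \emph{every} value of the earlier entries. By Step 1 no point of $\cA$ is lost, and iteration gives (\ref{eq:coarea}). Only measurability of $g(x,\beta)$ has been used.

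Now fix $(x,\beta)$ and freeze $g=g(x,\beta)$. The time-one flow is injective and intertwines $(\cX^g,\beta)$ with a translation. It therefore carries $\fm^g_{x,\beta}$ to $\fm^g_{x+h,\beta}$, with the distortion bounded in Step 2. Average over $h$ with the weight $\varphi_\sigma$, which gives mass at least $\frac12$ to $|h|\le\sigma\sqrt{2n_1}$. Using the coarea formula once more, we obtain
\begin{equation}
\fm^g_{x,\beta}(\cA_{x,\beta})\le2e^{\tau N}\int_{\cA'}\varphi_\sigma\big(x-\cX^g(Z)\big)\,\varphi_1(Z)\,dZ .
\label{eq:slice}
\end{equation}
Here $dZ$ is Lebesgue measure on the affine space where the exceptional coordinates equal $\beta$. The set $\cA'$ consists of the points of this space within $\frac12\tau\sqrt N$ of $\cA_{x,\beta}$ at which $|x-\cX^g|\le\sigma\sqrt{2n_1}$.

\emph{Step 4: the exceptional coordinates.} Since $|Z_y|\le C\sqrt N$, the right side of (\ref{eq:slice}) is at most $\exp(CN\log r-|\beta|^2/4)$. By (d), $x$ ranges over a ball of volume at most $e^{CN\log r}$. Transcripts with $|\beta|^2>N/\tau$ therefore contribute at most $e^{-N}$ to (\ref{eq:coarea}).

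For the other transcripts, translate $\cA'$ by $\sum_iv_iB_i$ with $|v_i|\le\sigma^3$. By (\ref{eq:lipschitz}) the translates lie in $\cA^+_{x,\beta}$, and the logarithm of the integrand changes by at most $C\sigma N$. Averaging over $v$ turns (\ref{eq:slice}) into an integral over the whole space, at the price of a factor $(2\sigma^3)^{-n_2}\le e^{C\epsilon N}$. Finally, $\varphi_{1/\tau}(\beta)\ge e^{-C\epsilon N}$ for these transcripts.
\end{proof}

\subsection{Disorder Averaging}

In Lemma \ref{lem:smooth} the average over $Z$ is taken at fixed outputs, and it can be done by Gaussian conditioning. Let $X'$ consist of the regular rows of $X$, and let $u_i$ consist of the regular rows of $u(s_i)-u(s_{i-1})$. Compute in turn
\[
X'w(s_0),\quad X'^\top u_1,\quad X'w(s_1),\quad X'^\top u_2,\quad\dots
\]
Each $w(s_i)$ is known by the time it is needed. Orthonormalize the columns of the $w(s_i)$ into the columns $e_j$ of a matrix $E$, and those of the $u_i$ into the columns $f_i$ of a matrix $F$. On $\cA^+$ there are no linear dependencies, by (b) and (c). Elsewhere we complete the bases arbitrarily. The numbers of columns depend on $r$ but not on $N$.

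Let $\Theta$ be an auxiliary standard Gaussian matrix, independent of $Z$. Let $G_j$ be $X'e_j$ with its component along each earlier $f_i$ replaced by $\Theta_{ij}$. Let $G'_i$ be $X'^\top f_i$ with its component along each earlier $e_j$ replaced by $\Theta_{ij}$. Each of these vectors is standard Gaussian given its predecessors. So, \emph{for every fixed $g$}, the matrices $G,G'$ with these columns are standard Gaussian, independent of each other and of $w(0)$. By construction,
\begin{equation}
X'E=G+F(G'^\top E-\Theta),\qquad X'^\top F=G'+E(G^\top F-\Theta^\top).
\label{eq:conditioning}
\end{equation}
The $(i,j)$ entry of $G'^\top E-\Theta$ vanishes if $f_i$ comes after $e_j$. With $A_i=E^\top w(s_i)$, there are therefore matrices $\Gamma_{ij}$ such that on $\cA^+$
\begin{equation}
X'w(s_i)=GA_i+\sum_{j\le i}u_j\Gamma_{ij}^\top .
\label{eq:rows}
\end{equation}

The list $\theta=(R(s_i),A_i,\Gamma_{ij})$ defines an environment. For $\lfloor t\rfloor=s_i$ put $R(t)=R(s_i)$ and $A(t)=A_i$. Put $\Gamma(t,s)=\Gamma_{ij}$ if $s$ lies in slot $j\le i$, and zero otherwise. Let $z(t)=A(t)^\top\mathsf G$ for a standard Gaussian vector $\mathsf G$, plus independent $N(0,\sigma^2I)$ noise at each presentation. Row $\mu$ of (\ref{eq:rows}) says that $\hat\cX^g$ has the form (\ref{eq:effective}) without this noise, with the row $G^\mu$ in the place of $\mathsf G$. Call this expression $\cX^\theta$.

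At the cost of a factor $2$ we impose $\|\Theta\|\le N^{1/4}$. By (a) and (b), $\theta$ then lies in a compact set which does not depend on $N$. Round $\theta$ to a finite net, so fine that each entry of $\theta$ changes by at most $\Delta^2$, and that $\cX^\theta$ and the fields at the times $s_i$ change by at most $\sigma^2\sqrt N$. By (\ref{eq:lipschitz}), on $\cA^+$
\begin{equation}
\varphi_\sigma(x-\cX^g)\le e^{C\sigma N}\varphi_\sigma(x-\cX^\theta).
\label{eq:freeze}
\end{equation}

Now fix a set $\cE$ and a point $\theta$ of the net. Give $(x,\beta)$ the weight $\varphi_{1/\tau}(\beta)\,\varphi_\sigma(x-\cX^\theta)$, and give $Z$, $\Theta$ and all the conditioned variables their original laws. Call the resulting measure $\Prob_{\cE,\theta}$. Because the law of $(G,G',w(0))$ does not depend on $g$, this is a probability measure, under which these three matrices keep their law and the transcript is generated as follows.
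\begin{itemize}
\item Each $\mu\notin\cE$ answers according to (\ref{eq:effective}) in the environment $\theta$, with its own independent $(y^\mu,\ell^\mu)$, $G^\mu$, noise and Poisson times.
\item The answers for $\mu\in\cE$ are computed from independent $N(0,\tau^{-2})$ variables $\beta_i$, from the past presentations and outputs, from $R(0)$ and from the inputs in $\cE$. They reveal nothing further about the other examples.
\end{itemize}
Here $\cE$ is simply a fixed set, so the process does not anticipate the presentation times. If there are too many presentations in $\cE$ for the $B_i$ to exist, the remaining answers are set to zero.

At most $e^{C\epsilon N}$ sets $\cE$ are compatible with (a). Let $\cA$ be the intersection of $\cA_N$ with the event of Lemma \ref{lem:typical}. For large $r$ its probability stays positive along a subsequence. By Lemma \ref{lem:smooth} and (\ref{eq:freeze}), for large $N$ in this subsequence there are $\cE$ and $\theta$ with
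\begin{equation}
\Prob_{\cE,\theta}(\cB)\ge e^{-C\epsilon N}.
\label{eq:B}
\end{equation}
The event $\cB$ says that the exceptional set is $\cE$, that $Z\in\cA^+_{x,\beta}$, that $\|\Theta\|\le N^{1/4}$, and that the rounding gives $\theta$.

We shrink $\cB$ twice without losing (\ref{eq:B}). Let $p'=p-|\cE|$. First we require
\begin{equation}
\|G^\top G/p'-I\|+\|G'^\top G'/N-I\|+|G'^\top w(0)|/\sqrt N\le\epsilon^{1/3} .
\label{eq:isometry}
\end{equation}
On $\{|w(0)|\le C\}$ this fails with probability at most $e^{-c\epsilon^{2/3}N}$. Secondly, consider the empirical averages over $\mu\notin\cE$ of $yU(s_i)^\top$, $U(s_i)U(s_j)^\top$ and $\mathsf GU(s_i)^\top$, and the laws $P_{s_i}$. They range over a totally bounded set which does not depend on $N$. By the pigeonhole principle we may require that each of them varies by at most $\tau$ on $\cB$.

\subsection{Extraction of a Local Rule}

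From now on $o$ denotes any quantity which tends to zero as $N\to\infty$ and then $r\to\infty$, uniformly in the time arguments. The \emph{record} of an example is the list
\[
\ell;\quad t_1,x_1,g_1;\quad\dots;\quad t_k,x_k,g_k;\quad\text{stop};\quad(y,\mathsf G),
\]
where `stop' is the value taken by the next presentation time when it exceeds $T$. Let $P_{\theta,\pi}$ be its law in the effective process. Let $\nu$ be the law of the record of a uniformly chosen $\mu\notin\cE$ under $\Prob_{\cE,\theta}(\,\cdot\mid\cB)$.

\begin{lemma}\label{lem:rule}
There is a local rule $\pi$ with $\|\nu-P_{\theta,\pi}\|_{\rm TV}\le C\sqrt\epsilon$. If the learner is a local rule, $\pi$ can be taken to be that rule.
\end{lemma}

\begin{proof}
Call the entries of a record other than the outputs its \emph{chance entries}. Under $P_{\theta,\pi}$ each has a conditional law $q$, given the preceding entries, which does not depend on $\pi$. Indeed, subtracting the known $\Gamma$-terms from $x_j$ leaves $R(t_j)^\top y+z(t_j)$, and the outputs carry no further information about $(y,\mathsf G)$.

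Under $\Prob_{\cE,\theta}$ the records can be generated one entry at a time. Draw the labels first. Draw each presentation time immediately after the preceding entry of the same record, and withhold it from the learner until it is due. Draw the answers when they are requested, and the pairs $(y^\mu,G^\mu)$ last. The examples are independent, and the learner acts only on what it has been told. So, given everything drawn before, each chance entry has the law $q$ determined by its own record.

Disintegrate $\nu$ in the order of the record. The kernels of the outputs form a local rule $\pi$. Call the other kernels $q'$. They are absolutely continuous with respect to $q$, because $\nu$ is absolutely continuous with respect to the unconditioned law of a record. The product $\varrho$ of the ratios $dq'/dq$ along a record equals $d\nu/dP_{\theta,\pi}$.

The product of these ratios over all draws is a non-negative martingale under $\Prob_{\cE,\theta}$, so $\E_{\cE,\theta}\prod_\mu\varrho^\mu\le1$. Jensen's inequality and (\ref{eq:B}) give
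\[
p'\int\log\varrho\ d\nu=\E_{\cE,\theta}\Big[\log\prod_\mu\varrho^\mu\ \Big|\ \cB\Big]\le\log\frac1{\Prob_{\cE,\theta}(\cB)}\le C\epsilon N .
\]
Pinsker's inequality finishes the proof. If the learner is a local rule, count the outputs among the chance entries as well.
\end{proof}

For a general learner we still have to make $\pi$ excited. Let it first replace each presentation time by an independent uniform time in the same slot. This changes the law of the record, with times rounded to slots, by $O(\Delta)$. Now $\E[g_1g_1^\top\mid t_1]$ is constant on slots. By (b), $\int g_1g_1^\top1\{t_1\in\mathcal I\}\,d\nu\succeq c\Delta I$ for every slot $\mathcal I$. By Lemma \ref{lem:rule}, the bound $\E[g_1g_1^\top\mid t_1]\succeq\frac12cI$ therefore holds outside a set of slots of total length $o$. On those slots let $g_1$ be uniform on $\{-b,b\}^K$.

By (c) and $(*)$ the new rule, still called $\pi$, is $\kappa'$-excited with $\kappa'$ independent of $r$. For records with rounded times we still have $\|\nu-P_{\theta,\pi}\|_{\rm TV}=o$.

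\subsection{Self-Consistency}

Fix a point of $\cB$. Let $\bar w(t)=w(\lfloor t\rfloor)$, and let $\bar u(t)$ consist of the regular rows of $u(\lfloor t\rfloor)$. Averages $\bra\cdot\ket$ refer to $P_{\theta,\pi}$. By (a), the exceptional examples contribute $O(\sqrt\tau)$ to $R$ and $w$. We claim that
\begin{equation}
\begin{gathered}
R(t)=R_0+\alpha\bra yU(t)^\top\ket+o,\qquad \tfrac1N\bar u(t)^\top\bar u(s)=\alpha\bra U(t)U(s)^\top\ket+o,\\
\tfrac1NG^\top\bar u(t)=\alpha\bra\mathsf GU(t)^\top\ket+o .
\end{gathered}
\label{eq:lln}
\end{equation}
The empirical averages are within $\tau$ of their averages under $\nu$. Under both $\nu$ and $P_{\theta,\pi}$, the variable $U$ is bounded in $L^4$, while $y$ and $v\cdot\mathsf G$ are bounded in $L^2$ for every unit vector $v$. This follows from (a) and (\ref{eq:isometry}). H\"older's inequality then converts the total variation bound into (\ref{eq:lln}), with errors that do not depend on the dimension of $\mathsf G$. In the same way, (\ref{eq:rows}) shows that $P_t$ is within $o$ of the law of $(x(t),y,\ell)$.

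Define $\Omega$ by evaluating (\ref{eq:moments}) and (\ref{eq:Mexplicit}) in the environment $\theta$. In (\ref{eq:Mexplicit}) retain only the configurations with all $\lambda_j\ge\sigma$. For these, (c) puts the spectrum of $S$ in $[c,C]$, and the others have probability $O(\sigma)$. All components of $\Omega$ are thus bounded. By the moment formulas for the Poisson process,
\[
(\psi,\Sigma\psi)=\psi(0)^\top D_0\psi(0)+\alpha\Big\bra\Big(\int\psi\cdot dU\Big)^2\Big\ket .
\]
Keeping only the event of exactly one presentation and using $(*)$, we get $\Sigma\succeq c$. Hence $\Omega\in\fS_C$. We now show that $\theta$ is close to $\theta(\Omega)$.

For a bounded function $f$ of time with $K$ components, each in a Hilbert space, put
\[
(\cM f)(t)=\alpha\int_0^t\!dt'\,\Big\bra1\{\min_j\lambda_j\ge\sigma\}\ g_{t'}\sum_j(S^{-1}\zeta)_j^\top\nabla_jf\Big\ket^{t'} .
\]
This is $\int_0^tdt'\int M(t',s)\,df(s)$. By (\ref{eq:gaps}), $|\cM f(t)|\le C\int_0^t\sup_{s\le t'}|f(s)|\,dt'$. So $(1-\cM)^{-1}$ is bounded in the supremum norm. In these terms, (\ref{eq:environment}) says two things about $\theta(\Omega)$. The process $(1-\cM)z$ has covariance $D_0+\alpha\bra U(t)U(s)^\top\ket$, and $(1-\cM)\Gamma(\cdot,s)=1_{(s,T]}I$.

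Gaussian regression of $\mathsf G$ on $\zeta$ gives $\alpha\bra U(t)\mathsf G^\top\ket=(\cM A^\top)(t)+o$. Also $EA(t)=\bar w(t)+o$. Multiply the second identity in (\ref{eq:conditioning}) by $F^\top\bar u/N$ and use (\ref{eq:lln}). The result is
\begin{equation}
(1-\cM)\bar w^\top=(w(0)+\chi)^\top+o,\qquad \chi(t)=G'F^\top\bar u(t)/N .
\label{eq:weights}
\end{equation}
By (\ref{eq:isometry}) and (\ref{eq:lln}), the Gram kernel of $w(0)+\chi$ is $D_0+\alpha\bra U(t)U(s)^\top\ket+o$. Apply $(1-\cM)^{-1}$ in both time variables. It follows that $\bar w(t)^\top\bar w(s)$, and with it the covariance in $\theta$, is within $o$ of the covariance in $\theta(\Omega)$.

Next let $v(t)$ be the last sum in (\ref{eq:rows}), with $s_i=\lfloor t\rfloor$. The first identity in (\ref{eq:conditioning}) gives $v=FG'^\top\bar w+o\sqrt N$. By (\ref{eq:isometry}), $FG'^\top(w(0)+\chi)=\bar u+o\sqrt N$. Applying $FG'^\top$ to (\ref{eq:weights}) therefore yields
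\[
(1-\cM)v^\top=\bar u^\top+o\sqrt N .
\]
Both $(1-\cM)v^\top$ and $\bar u^\top$ are linear combinations of the $u_j^\top$. By (b), $|\sum_ju_j\psi_j|^2\ge cN\Delta\sum_j|\psi_j|^2$, so we may compare coefficients:
\[
\sup_t\big\|((1-\cM)\Gamma)(t,\cdot)-1_{(0,t)}I\big\|_{L^2}=o .
\]
Inverting $1-\cM$ shows that the kernels $\Gamma(t,\cdot)$ of $\theta$ and of $\theta(\Omega)$ are within $o$ in $L^2$, uniformly in $t$. The two functions $R$ are within $o$ by (\ref{eq:lln}).

Consequently the quantity $d$ of Lemma \ref{lem:compare}, for the pair $\theta,\theta(\Omega)$, tends to zero in probability under $\bra\cdot\ket^t$ and in measure under $\int_0^tds\,\bra\cdot\ket^{t,s}$, uniformly in $t$. That lemma now gives
\begin{equation}
\|\Phi_\pi\Omega-\Omega\|=o .
\label{eq:defect}
\end{equation}
It also shows that the two laws of $(x(t),y,\ell)$ are within $o$. The learning curve at our point of $\cB$ is thus within $o$ of $\cL(\Omega,\pi)$.

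\subsection{Summary}

By the definition of $\cA^+$, our point of $\cB$ lies within $\tau\sqrt N$ of an outcome in $\cA_N$ which has the same outputs. Their learning curves differ by at most $C\tau$. Together with (\ref{eq:defect}) this proves the Proposition, on taking $r$ large. \qed

\begin{proof}[Proof of Theorems \ref{thm:local} and \ref{thm:general}]
Fix a $\kappa$-excited rule $\pi$. Apply the Proposition to the constant sequence $\pi_N=\pi$ and the sure event. We obtain elements of one set $\fS_C$ with $\|\Phi_\pi\Omega-\Omega\|\to0$. By Lemma \ref{lem:stable} they form a Cauchy sequence, whose limit is a solution. The same lemma gives uniqueness. Since $C$ depends on $\pi$ only through $\kappa$, it also gives
\begin{equation}
\dist\big(\cL(\Omega,\pi),\cL^\pi\big)\le C'\|\Phi_\pi\Omega-\Omega\|
\label{eq:final}
\end{equation}
uniformly over $\kappa$-excited $\pi$ and over $\Omega$ in any fixed $\fS_C$.

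If the limit in Theorem \ref{thm:local} failed, there would be rules $\pi_N$ for which the events $\cA_N=\{\dist(\cL_N,\cL^{\pi_N})>\delta\}$ have $\limsup\Prob(\cA_N)>0$. The Proposition, used with a smaller $\delta$, and (\ref{eq:final}) would produce an outcome in $\cA_N$ at distance less than $\delta$ from $\cL^{\pi_N}$. This is a contradiction. Theorem \ref{thm:general} follows in the same way, with $\cA_N$ the event that the infimum exceeds $\delta$.
\end{proof}

\section{Applications and Tests}

\subsection{Hebbian, Perceptron and Rectified Linear Learning}

Take $K=K'=1$, $y\sim N(0,1)$ and $\ell={\rm sgn}\,y$. For the Hebb rule $g=\eta\ell$ the output does not depend on $z$. Hence $M=0$ and $\Gamma=1$, and with $n(t)$ a Poisson process of rate one,
\[
x(t)=R(t)y+z(t)+\eta\ell\,n(t),\quad R(t)=R_0+\alpha\eta t\sqrt{2/\pi},\quad D(t,t)=D_0+\alpha\eta^2(t+t^2).
\]
This is the exact solution of Rae et al (1999), whose time variable is $\alpha t$.

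The perceptron rule $g=\eta\ell\,1\{\ell x\le0\}$ is discontinuous, but it is bounded and excited. So is stochastic gradient descent on the logistic loss for a committee of rectified linear units with fixed output weights $v_i\ne0$:
\[
g_i=\frac{\eta\,\ell\,v_i\,1\{x_i>0\}}{1+\exp\big(\ell\sum_jv_j\max(x_j,0)\big)} .
\]
Theorem \ref{thm:local} applies to both. In the effective process $x(t)$ has a bounded density, by (\ref{eq:gaps}). For the perceptron, the training error $P_t\{\ell x\le0\}$ and the generalization error $\pi^{-1}\arccos(R/\sqrt Q)$ therefore both converge to their mean-field values.

\subsection{Failure without Excitation}

In the same setting consider the following local rule. At a first presentation it outputs $\ell$ with probability $1/p$, and $0$ otherwise. At later presentations it outputs $\ell\,1\{x_j\ne x_{j-1}\}$.

With probability bounded away from zero no output is ever non-zero, and $R(T)=R(0)$. With probability bounded away from zero the first non-zero output occurs in $[T/3,2T/3]$. In that case every example presented both before $T/3$ and after $2T/3$ almost surely sees its field change, and gives a non-zero output. Each such output raises $R$ by $|y^\mu|/N$, so $R(T)\ge R_0+c$ with high probability.

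No deterministic curve approximates both outcomes. Thus Theorem \ref{thm:local} does not extend to all bounded local rules. When the weights stand still, exact answers can amplify one microscopic event.

\subsection{A Bound for All Excited Learners}

Let $K'=1$ and $y\sim N(0,1)$, with any label distribution and any $K$. The squared cosine between the teacher and the span of the student's weight vectors is $RQ^{-1}R^\top$. With $\mathsf n\sim N(0,1)$ independent of $(y,\ell)$, define
\begin{gather*}
\Psi(\gamma)=\E\Big[\E\big(y-\sqrt\gamma\,\mathsf n\ \big|\ \ell,\ \gamma y+\sqrt\gamma\,\mathsf n\big)^2\Big],\qquad \gamma_0=R_0D_0^{-1}R_0^\top,\\
\gamma_*=\inf\{\gamma\ge\gamma_0:\ \gamma>\gamma_0+\alpha\Psi(\gamma)\}.
\end{gather*}
The map $\gamma\mapsto\gamma_0+\alpha\Psi(\gamma)$ is the state evolution of Bayes-optimal approximate message passing with a Gaussian prior (see Barbier et al, 2019). Celentano et al (2020) and Montanari and Wu (2022) showed that this state evolution bounds first-order methods with Lipschitz updates and finitely many iterations. Theorem \ref{thm:general} gives a bound without any restriction on computation.

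\begin{theorem}\label{thm:amp}
In this setting suppose $\gamma_*<\infty$. For every finite $T$, every excited sequence of learners and every $\delta>0$,
\[
\Prob\Big\{\sup_{t\le T}R(t)Q(t)^{-1}R(t)^\top>\frac{\gamma_*}{1+\gamma_*}+\delta\Big\}\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
The curves in Theorem \ref{thm:general} are uniformly bounded and have $Q\succeq cI$. It therefore suffices to prove the bound for an admissible solution.

Regard $\rho$ as an element of $\cH$, with $\rho(0)=R_0$. Let a subscript $t$ denote restriction to $[0,t]$, and put $\gamma(t)=(\rho,\bD_t^{-1}\rho)$. In the inner product $(\cdot,\bD\,\cdot)$, this is the squared norm of the projection of $\bD^{-1}\rho$ on the functions supported in $[0,t]$. So $\gamma$ is continuous, and $\gamma(0)=\gamma_0$. The Cauchy--Schwarz inequality gives $R^\top R\preceq\gamma(t)D(t,t)$, and hence $RQ^{-1}R^\top\le\gamma(t)/(1+\gamma(t))$.

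Fix $t$, write $\gamma=\gamma(t)$, and let $z_*=\int(\bD_t^{-1}\rho)\cdot dz\sim N(0,\gamma)$. By (\ref{eq:environment}), $\gamma=(m,\Sigma_t^{-1}m)$ with $m=(1-M)\rho$. By (\ref{eq:moments}) and (\ref{eq:M}),
\[
m(s)=\alpha\bra g_s\,(y-z_*)\ket^s\qquad(0<s\le t).
\]
The outputs up to time $t$ depend on $(y,z)$ only through $\ell$ and the process $R^\top y+z$ on $[0,t]$. This process is a linear function of $\gamma y+z_*$, plus a process independent of $(y,\ell,z_*)$. For $\psi$ supported in $(0,t]$, conditioning and the Cauchy--Schwarz inequality therefore give
\[
(\psi,m)^2=\alpha^2\Big\bra(y-z_*)\int\psi\cdot dU\Big\ket^2\le\alpha\Psi(\gamma)\,(\psi,\Sigma\psi).
\]
Thus $\gamma(t)\le\gamma_0+\alpha\Psi(\gamma(t))$ for every $t$. By continuity $\gamma(t)\le\gamma_*$.
\end{proof}

\section{Discussion}

We have shown that the effective process for one example describes every excited on-line learner with a restricted Gaussian training set, over any fixed number of epochs. The reason is the diffusion of the fields which already appears in the equations of Coolen and Saad. Examples seen only once supply enough Gaussian noise to make the fine digits of the answers useless. What is left to the learner, on the macroscopic scale, is a choice of local rule. Questions about what any such learner can achieve thereby become control problems for equations (\ref{eq:effective})--(\ref{eq:environment}), and Theorem \ref{thm:amp} is a first instance.

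Our results do not contain those of Fan and Wang (2026), who for smooth rules allow non-Gaussian inputs, updates of linear growth and general regularizers. Several problems remain open.

\medskip\noindent\emph{(i) Other inputs.} Coolen and Saad used binary inputs, which cannot be deformed continuously. Exact answers then have an arithmetic structure that a learner might exploit.

\medskip\noindent\emph{(ii) Unexcited learners.} Section 5.2 shows that Theorem \ref{thm:local} needs some such hypothesis. We do not know whether Theorem \ref{thm:amp} does.

\medskip\noindent\emph{(iii) Other protocols.} Our learners neither choose the next example nor read individual weights. Cyclic presentation and batch learning have no examples which are seen only once, and would need a different deformation.

\medskip\noindent\emph{(iv) Longer times and wider networks.} We keep $T$ and $K$ fixed and obtain no rate of convergence. It would be interesting to know at what growth of either the learner can first escape from mean-field behaviour.

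\section*{References}
{\small
\refce Abbe E., Kamath P., Malach E., Sandon C. and Srebro N. (2021), On the power of differentiable learning versus PAC and SQ learning, \emph{NeurIPS} {\bf 34}

\refce Abbe E. and Sandon C. (2020), On the universality of deep learning, \emph{NeurIPS} {\bf 33}

\refce Barbier J., Krzakala F., Macris N., Miolane L. and Zdeborov\'a L. (2019), \emph{Proc. Natl. Acad. Sci. USA} {\bf 116}, 5451

\refce Bayati M. and Montanari A. (2011), \emph{IEEE Trans. Inf. Theory} {\bf 57}, 764

\refce Ben Arous G. and Guionnet A. (1995), \emph{Probab. Theory Relat. Fields} {\bf 102}, 455

\refce Biehl M. and Schwarze H. (1995), \emph{J. Phys. A: Math. Gen.} {\bf 28}, 643

\refce Bolthausen E. (2014), \emph{Commun. Math. Phys.} {\bf 325}, 333

\refce Celentano M., Cheng C. and Montanari A. (2021), arXiv:2112.07572

\refce Celentano M., Montanari A. and Wu Y. (2020), arXiv:2002.12903

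\refce Coolen A.C.C. and Saad D. (1998), Dynamics of supervised learning with restricted training sets, arXiv:cond-mat/9803062

\refce Csisz\'ar I. (1984), \emph{Ann. Probab.} {\bf 12}, 768

\refce Dandi Y., Gamarnik D., Pernice F. and Zdeborov\'a L. (2025), arXiv:2506.09877

\refce Fan Z. and Wang L. (2026), arXiv:2601.21093

\refce Gerbelot C., Troiani E., Mignacco F., Krzakala F. and Zdeborov\'a L. (2024), \emph{SIAM J. Math. Data Sci.} {\bf 6}, 400

\refce Heimel J.A.F. and Coolen A.C.C. (2001), arXiv:cond-mat/0102272

\refce Lacker D. (2017), \emph{SIAM J. Control Optim.} {\bf 55}, 1641

\refce Montanari A. and Wu Y. (2022), arXiv:2201.05101

\refce Nishiyama S. and Imaizumi M. (2026), arXiv:2602.06320

\refce Rae H.C., Sollich P. and Coolen A.C.C. (1999), \emph{J. Phys. A: Math. Gen.} {\bf 32}, 3321

\refce Saad D. and Solla S. (1995), \emph{Phys. Rev. Lett.} {\bf 74}, 4337

\refce Song M.J., Zadik I. and Bruna J. (2021), On the cryptographic hardness of learning single periodic neurons, \emph{NeurIPS} {\bf 34}

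\refce Veretennikov A.Yu. (1981), \emph{Math. USSR Sbornik} {\bf 39}, 387
\par}

\end{document}
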